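# Sharp Antenna Thresholds for Separating Generic Low-Rank Updates in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A zero-forcing adversary in over-the-air federated learning needs one antenna per user. This paper determines how far that requirement drops when the updates of a layer are real low-rank matrices. We assume that the adversary knows its channel and that the channel and the factors of the updates have a joint density. We ask when the noiseless received signal determines every update. For $K$ updates of size $n\times n$ and rank $r$, and $N\ge2$ antennas, it does so almost surely if $Kr(2n-r)<2Nn^2$. If $Kr(2n-r)>2Nn^2$, every estimator using only this signal and the channel fails almost surely. One antenna suffices if and only if $K\le2$ or $Kr\le n$. For arbitrary shapes and unequal ranks, we locate the threshold to within one antenna. Above the threshold, the recovery error is at most linear in the noise, with an instance-dependent constant. Under Rayleigh fading, a convex program also separates arbitrary fixed updates from noiseless signals, with a number of antennas proportional to their subspace overlap up to logarithmic factors.**

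***Index Terms*—Over-the-air computation, federated learning, decomposition attack, low-rank recovery, matrix polynomials.**

## I. INTRODUCTION

In federated learning (FL) with over-the-air computation (AirComp), users transmit simultaneously and the channel adds their updates. A listener with several antennas receives several differently weighted sums. Whether superposition hides an individual update depends on how many such sums are needed to isolate it.

### A. Motivation and Challenges

Feng *et al.* [1] study an adversary that decomposes the AirComp signal by zero-forcing (ZF) and then inverts each user's gradient. Their leakage analysis assumes $N\ge K$, and their footnote 2 rules out perfect separation when $N<K$. This is correct for arbitrary complex signals. However, the update of a fully connected layer is a real matrix whose rank is at most the number of sample gradients it contains.

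Counting unknowns suggests that far fewer antennas might suffice. The difficulty is that the channel applies the same few scalars to every entry of the layer, so the equations are far from generic. We show that the count can be wrong for one antenna, and that it is right for square layers of common rank from two antennas on.

### B. Related Work

Liu *et al.* [2] showed that a multi-antenna server increases leakage. Gradient inversion attacks such as [3], [4] exploit linear structure in gradients when the number of samples or tokens does not exceed a layer width. One more Gaussian measurement than the parameter count determines a fixed low-rank matrix [5]. Demixing results such as [6], [7] give each user its own random encoder. Neither measurement model covers scalar mixing.

The signal studied here is a block-term tensor decomposition with a known first factor, so uniqueness results for an unknown first factor apply. Take $L=2N$ real mixtures of $m\times n$ matrices of rank $r$, with $m\ge n$. For $K>L$, every condition in the summary of Domanov and De Lathauwer [8, Table 1.1] requires $(K-1)r<m$. The results of Blomenhofer and Casarotti [9] and Massarenti and Mella [10] reach $K\le Lmn/d_0-d_0-1$, where $d_0=r(m+n-r)+L-1$. This range is empty unless $L>r^2$. See also [11], [12] for rank one and [13] for block terms. These works address the harder blind problem, which we do not treat.

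For Vandermonde mixing and square layers, classical realization theory [14] reaches $Kr\le Nn$. A fading channel is generally not Vandermonde, and that bound lies below the parameter count. To our knowledge, the thresholds below were not previously known.

### C. Contribution

- For generic square updates of common rank, we determine the threshold for every $N$. When the numbers of unknowns and observations are exactly equal and $N\ge2$, we prove that finitely many candidates remain.
- For generic updates of any shape and ranks, we leave at most one value of $N$ undecided. We also give a simple condition under which the parameter count is the threshold.
- For arbitrary fixed updates under Rayleigh fading, we give a convex attack.

Passing from a normal vector to uniqueness is the tangential contact argument of [11]. Counting maps by their image follows Schofield [15] and the proof of Hirschowitz's lemma in [16]. The new step is a set of four inequalities for matrix polynomials that together exclude every degenerate case. The convex analysis uses Gross's golfing scheme [17], with an auxiliary norm in the spirit of [18].

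Section II gives the model, Section III the attacks, and Section IV the results. Section V evaluates the thresholds and Section VI concludes.

*Notation.* The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The nuclear norm of a tuple is the sum over its members. We write $x_+=\max\{x,0\}$.

## II. SYSTEM MODEL

### A. Federated Learning Model

Fix one round and one $m\times n$ layer, transposed if necessary so that $m\ge n$. User $k\in\{1,\dots,K\}$ holds
$$G_k=U_kV_k^T,\qquad U_k\in\mathbb R^{m\times r_k},\quad V_k\in\mathbb R^{n\times r_k},\quad 1\le r_k\le n. \tag{1}$$
Each sample contributes one outer product to the gradient of a fully connected layer. The rank is therefore at most the batch size times the number of local steps.

### B. Privacy Threat Model

As in [1], each user perturbs, centers and scales its update before transmission. The adversary has $N$ antennas and knows its channel, the offsets and the scaling factors. We also assume it knows the $r_k$. After restoring the offsets and splitting real and imaginary parts, it has $L=2N$ real matrices
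$$Y=\Phi_H(G)+Z,\qquad \Phi_H(G)_j=\sum_{k=1}^K H_{jk}G_k,\quad j=1,\dots,L. \tag{2}$$
Here $H\in\mathbb R^{L\times K}$ is the effective channel, and $Z$ collects the artificial and receiver noise.

*Definition 1 (Separability):* A *candidate* is a tuple $G'$ with $\operatorname{rank}G'_k\le r_k$ for all $k$ and $\Phi_H(G')=\Phi_H(G)$. The updates are *separable* if $G$ is almost surely the only candidate. They are *inseparable* if every estimator based on $(H,\Phi_H(G))$ equals $G$ with probability zero.

## III. PROPOSED DECOMPOSITION ATTACKS

### A. Rank-Constrained Least Squares

Given a bound $C\ge\max_k\|G_k\|_F$, such as the clipping threshold, the adversary computes
$$\hat G\in\arg\min\big\{\|Y-\Phi_H(G')\|_F:\ \operatorname{rank}G'_k\le r_k,\ \|G'_k\|_F\le C\big\}. \tag{3}$$
We do not claim that (3) can be solved efficiently.

### B. Convex Relaxation

In the noiseless case, the adversary can instead solve the semidefinite program
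$$\min_{G'}\ \sum_k\|G'_k\|_*\quad\text{s.t.}\quad\Phi_H(G')=Y, \tag{4}$$
which does not need the ranks.

## IV. THRESHOLD AND LEAKAGE ANALYSIS

### A. Antenna Thresholds

*Assumption 1 (Generic Channel and Updates):* The entries of $H$ and of all $U_k,V_k$ have a joint density.

Independence is not required. For example, one gradient step of multi-output least squares on $r_k$ samples has factors with a density whenever the samples have a joint density. Define
$$\ell=\frac1{mn}\sum_k r_k(m+n-r_k),\qquad \omega=\frac1{mn}\sum_k\min\{r_k,n-r_k\}^2. \tag{5}$$
Thus $\ell$ is the number of unknowns per entry of the layer.

*Theorem 1 (Arbitrary Shapes and Ranks):* Let Assumption 1 hold.

1. If $2N<\ell$, the updates are inseparable.
2. If $2N\ge\ell+(1-\omega)_+$, there are almost surely finitely many candidates. If also $2N>\ell$, the updates are separable.

*Proof:* See Appendices A–C. ∎

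In particular, $2N\ge\ell+1$ always suffices, and the parameter count is the threshold whenever $\omega\ge1$. For square layers of common rank, the gap closes for small $\omega$ as well.

*Theorem 2 (Square Layers of Common Rank):* Let Assumption 1 hold, with $m=n$ and all $r_k=r$.

1. Let $N\ge2$. The updates are separable if
$$Kr(2n-r)<2Nn^2, \tag{6}$$
and inseparable if $Kr(2n-r)>2Nn^2$. At equality there are almost surely finitely many candidates.
2. Let $N=1$. The updates are separable if $K\le2$ or $Kr\le n$, and inseparable otherwise.

*Proof:* See Appendix C. ∎

For $r\ll n$, each antenna therefore exposes about $n/r$ users, compared with one user in [1].

### B. Privacy Leakage Under Noise

*Corollary 1:* Let Assumption 1 hold and let the updates be separable. Almost surely there is a finite $c=c(H,G,C)$ such that, for every $Z$, every solution of (3) satisfies
$$\|\hat G-G\|_F\le c\|Z\|_F.$$

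*Proof:* See Appendix A. ∎

The leakage function of [1] is proportional to the reciprocal of the adversary's squared error. Above the threshold, this reciprocal is at least $c^{-2}\|Z\|_F^{-2}$, which is the order that ZF attains with $N\ge K$.

### C. Analysis of the Convex Attack

Let $\Pi_k$ and $\Pi'_k$ be the orthogonal projectors onto the column and row spaces of $G_k$. Define the subspace overlap
$$\mu=\max\Big\{\Big\|\sum_k\Pi_k\Big\|,\ \Big\|\sum_k\Pi'_k\Big\|\Big\}.$$

*Theorem 3 (Convex Separation):* Fix any nonzero real matrices $G_1,\dots,G_K$ and $\varepsilon\in(0,1)$. Let $Z=0$ and let $H$ have independent standard Gaussian entries. There is an absolute constant $c_0$ such that, if
$$N\ge c_0\,\varepsilon^{-2}\mu\log^2(2Kmn),$$
then $G$ is the unique solution of (4) with probability at least $1-\varepsilon$.

*Proof:* See Appendix D. ∎

Independent Rayleigh fading gives such an $H$ once each user's known scale is absorbed into $G_k$. If the users' subspaces are independent and uniformly distributed, the matrix Chernoff bound [19, Thm. 5.1.1] gives $\mathbb E\mu=O(\sum_kr_k/n+\log 2m)=O(\ell+\log 2m)$. For fixed $\varepsilon$, the convex attack is then within logarithmic factors of the threshold.

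### D. Discussion and Extension

*1) The constant in Theorem 1 is optimal:* Take $N=1$, $r_k=1$, $K=n+2$ and $m=n^2$, with $n\ge2$. The two noiseless observations, placed side by side, form an $m\times2n$ matrix of rank at most $K$. Such matrices form a variety of dimension $K(m+n-2)$, whereas there are $K(m+n-1)$ unknowns. Lemma 1(a) below makes the updates inseparable, although $\ell\to1$ as $n\to\infty$. Hence no smaller constant can replace $1$ in the condition $2N\ge\ell+1$.

*2) Clipping and side information:* Clipping $G_k$ has the same effect as rescaling column $k$ of $H$, which preserves Assumption 1. The positive results therefore cover clipped updates. The converses concern the observation in Definition 1 under Assumption 1. If the adversary also uses the $2K$ means and variances as equations, the proof of Lemma 1(a) gives inseparability for $2N<\ell-2K/(mn)$.

*3) Scope:* Inseparability is not a differential privacy guarantee, and separability does not weaken any guarantee that rests on each user's own noise. The gain also requires low rank. If $r_k=n$, then $\ell=K$ and only the factor of two from real signaling remains. Our results give no further gain for the experiments of [1], where the local sample size exceeds the layer width.

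## V. NUMERICAL EVALUATION

Table I evaluates the formulas for square layers; no simulation is involved. In every row, the bound from [9], [10] is empty, and one user more than the last entry makes the updates inseparable.

**TABLE I. Largest number of users certified separable**

| $n$ | $r$ | $N$ | ZF in [1] | [8, Table 1.1] | Theorem 2 |
|---|---|---|---|---|---|
| 64 | 4 | 1 | 1 | 16 | 16 |
| 64 | 4 | 2 | 2 | 16 | 33 |
| 64 | 4 | 8 | 8 | 16 | 132 |
| 4096 | 16 | 2 | 2 | 256 | 513 |
| 4096 | 16 | 8 | 8 | 256 | 2052 |

## VI. CONCLUSION

For generic low-rank updates and a known channel, the number of antennas needed for noiseless separation is set by the number of unknowns per entry of the layer. Theorem 1 shows this to within one antenna in all formats. Theorem 2 gives the sharp threshold for square layers of common rank, including the one-antenna exception. The undecided value of $N$ in other formats, and the number of candidates at equality, remain open.

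## APPENDIX A: REDUCTION TO TANGENT SPACES

Appendices A–C work over $\mathbb C$ unless stated otherwise. "Generic" means outside a proper algebraic subset. The real points of such a subset have measure zero.

The tuples with $\operatorname{rank}G_k\le r_k$ form an irreducible variety $\mathcal X$ of dimension $p=mn\ell$. At full-rank factors, its tangent space is $T=\bigoplus_kT_k$, where $T_k=\{U_kA+BV_k^T\}$. Let $D$ be the restriction of $\Phi_H$ to $T$.

For $\Lambda=(\Lambda_1,\dots,\Lambda_L)$, put $\Lambda[k]=\sum_jH_{jk}\Lambda_j$. Under the pairing $\sum_j\operatorname{tr}(\Lambda_j^TY_j)$, the annihilator of the image of $D$ is
$$\mathcal N=\{\Lambda:\ U_k^T\Lambda[k]=0,\ \Lambda[k]V_k=0\ \text{ for all }k\}.$$
With $s=mn(L-\ell)$, we have
$$\dim\mathcal N=s+\dim\ker D. \tag{7}$$

*Lemma 1:* Let Assumption 1 hold, and consider triples $(H,U,V)$ with full-rank factors.

(a) If $D$ is not injective at a generic triple, the updates are inseparable.

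(b) If $D$ is injective at some triple, there are almost surely finitely many candidates.

(c) If, at some triple, $D$ is injective and some $\Lambda\in\mathcal N$ has $\operatorname{rank}\Lambda[k]=n-r_k$ for all $k$, the updates are separable.

*Proof:* (a) By semicontinuity of rank, $D$ is never injective. Condition on $H$. The map $(U,V)\mapsto G$ is a submersion at full-rank factors, so $G$ has a density on the real manifold of tuples with ranks $r_k$. On an open subset of full measure, $D$ has constant rank less than $p$. The constant rank theorem covers this subset by countably many charts $(a,b)$, with $\dim b\ge1$, in which $\Phi_H$ depends only on $a$. For each $a$, an estimator is correct for at most one $b$. Fubini's theorem finishes the proof.

(b) Injectivity is an open condition, so it holds generically. For generic $H$, the closure $\Sigma$ of $\Phi_H(\mathcal X)$ then has dimension $p$. Hence the fiber over a generic point of $\Sigma$ is finite.

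(c) Where $D$ is injective, the spaces $\mathcal N$ form a vector bundle. The conditions $\operatorname{rank}\Lambda[k]\ge n-r_k$ are open, and the reverse inequalities always hold. The hypothesis therefore holds at a generic triple.

Fix a generic $H$ and then a generic $G$. The point $\Phi_H(G)$ is a smooth point of $\Sigma$, with tangent space $\operatorname{im}D$. Let $G'$ be any candidate and $B$ any $m\times m$ matrix. Replacing $G'_k$ by $G'_k+\tau BG'_k$ stays in $\mathcal X$, and so traces a line in $\Sigma$ through $\Phi_H(G)$. Thus $\operatorname{tr}(\Lambda[k]^TBG'_k)=0$ for all $B$, which means $\Lambda[k]G_k'^T=0$.

The kernel of $\Lambda[k]$ is exactly the column space of $V_k$. Hence $G'_k-G_k\in T_k$ for every $k$, and injectivity of $D$ gives $G'=G$. ∎

*Proof of Corollary 1:* By Lemma 1(a), $D$ is almost surely injective. The ratio $\|\Phi_H(G'-G)\|_F/\|G'-G\|_F$ is therefore bounded away from zero for feasible $G'\ne G$ near $G$. The same holds on the rest of the feasible set of (3), by compactness and uniqueness. Finally, optimality of $\hat G$ gives $\|\Phi_H(\hat G-G)\|_F\le2\|Z\|_F$. ∎

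## APPENDIX B: FOUR INEQUALITIES FOR MATRIX POLYNOMIALS

Parts (b) and (c) of Lemma 1 need only one channel. We choose $H_{jk}=t_k^{j-1}$ with distinct $t_k$. Then $\mathcal N$ consists of the $m\times n$ matrix polynomials $\Lambda(t)$ of degree at most $L-1$ with
$$U_k^T\Lambda(t_k)=0,\qquad\Lambda(t_k)V_k=0\qquad\text{for all }k. \tag{8}$$
Let $\nu\ge s$ be the dimension of $\mathcal N$ for generic $(U,V)$. In this appendix, assume $\nu\ge1$.

We use Forney's theorem [20]. A $\rho$-dimensional subspace of $\mathbb C(t)^n$ has a *minimal basis*: a $\rho\times n$ polynomial matrix $Q$ whose rows span it and whose row degrees $q_i$ have the least possible sum $f$. The $q_i$ are determined by the subspace up to order, and:

- $Q(t)$ has rank $\rho$ for every $t\in\mathbb C$, and some $\rho\times\rho$ minor has degree $f$.
- Every polynomial vector in the subspace is $aQ$ for a polynomial vector $a$, and $\deg(aQ)=\max_i(\deg a_i+q_i)$.

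For $\Lambda\ne0$, let $\rho$ be its rank over $\mathbb C(t)$. Let $Q$, $q_i$ and $f$ belong to its row space, and let $f'$ be the corresponding degree sum for its column space. Then $\Lambda=AQ$, where $A$ has rank $\rho$ and its $i$-th column has degree at most $L-1-q_i$. Put
$$\kappa=n-\rho,\qquad z_k=\operatorname{rank}\Lambda(t_k),\qquad w_k=\rho-z_k\ge0,\qquad x_k=r_k-w_k.$$

Over generic $(U,V)$, the triples $(U,V,\Lambda)$ satisfying (8) form a vector bundle of rank $\nu$, which is irreducible. The integers just defined take finitely many values, each on a constructible set. They are therefore constant on a dense open subset $\mathcal I$ of the bundle. We use these constant values from now on.

*Lemma 2:* We have
$$\nu\le nf+\rho\kappa+\sum_kw_kz_k+m\Big(\rho L-f-\sum_kw_k\Big)-2\sum_kr_kz_k, \tag{9}$$
$$0\le nf+\rho\kappa-\sum_kz_kx_k, \tag{10}$$
$$f+f'+\sum_kw_k\le\rho(L-1), \tag{11}$$
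$$\rho N-f-\sum_kw_k\le\Big(Nn-\sum_kr_k\Big)_+. \tag{12}$$
If $m=n$, then (12) also holds with $f'$ in place of $f$.

*Proof:* A matrix $Q$ with row degrees $q_i$ has $n(f+\rho)$ coefficients. If $R$ is a nonsingular polynomial matrix with $\deg R_{ij}\le q_i-q_j$, then $RQ$ is another minimal basis of the same space with the same degrees. These $R$ form a set of dimension $\sum_{i,j}(q_i-q_j+1)_+\ge\rho^2$. After this redundancy is subtracted, the choice of $Q$ contributes at most
$$n(f+\rho)-\rho^2=nf+\rho\kappa$$
to a dimension count.

*Inequality (9).* We bound $\dim\mathcal I$ by choosing in turn $Q$, the kernels $W_k=\ker A(t_k)$, the matrix $A$, and $(U,V)$. Since $Q(t_k)$ has full row rank, $W_k\subseteq\mathbb C^\rho$ has dimension $w_k$. Choosing it contributes $w_kz_k$.

Given the $W_k$, each row $a$ of $A$ satisfies $\deg a_i\le L-1-q_i$ and $a(t_k)W_k=0$. Such rows are the global sections of a locally free subsheaf $\mathcal E\subseteq\bigoplus_i\mathcal O(L-1-q_i)$ on the projective line. It has rank $\rho$ and degree $\rho(L-1)-f-\sum_kw_k$.

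Every vector bundle on the projective line is a sum of line bundles [21], so $\mathcal E\cong\bigoplus_i\mathcal O(d_i)$. The rows of $A$ span the generic fiber of $\mathcal E$, which forces all $d_i\ge0$. The space of sections thus has dimension
$$\sum_i(d_i+1)=\rho L-f-\sum_kw_k,$$
and $A$ contributes at most $m$ times this number.

Given $\Lambda$, (8) imposes $2\sum_kr_kz_k$ independent linear conditions on $(U,V)$. Since $\dim\mathcal I$ exceeds the dimension of the space of all $(U,V)$ by $\nu$, (9) follows.

*Inequality (10).* From $A(t_k)Q(t_k)V_k=0$ we get
$$\operatorname{rank}Q(t_k)V_k\le w_k. \tag{13}$$
For fixed $Q$, the map $V_k\mapsto Q(t_k)V_k$ is onto the $\rho\times r_k$ matrices. Hence (13) has codimension $z_k(x_k)_+\ge z_kx_k$. A generic $V$ satisfies (13) for some $Q$, so the total codimension cannot exceed the contribution $nf+\rho\kappa$ of $Q$.

*Inequality (11).* Let the columns of $P$ be a minimal basis of the column space of $\Lambda$. Then $\Lambda=PMQ$, where $M$ is a nonsingular $\rho\times\rho$ polynomial matrix with $\operatorname{rank}M(t_k)=z_k$. Thus $\det M$ vanishes to order at least $w_k$ at $t_k$. Some $\rho\times\rho$ minor of $\Lambda$ has degree $f'+\deg\det M+f$, and every such minor has degree at most $\rho(L-1)$.

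*Inequality (12).* Consider the polynomial row vectors $v$ of degree at most $N-1$ with $v(t_k)V_k=0$ for all $k$. For generic $V$, they form a space of dimension at most $(Nn-\sum_kr_k)_+$. Indeed, this value is attained when the columns of $V_1,\dots,V_K$ run cyclically through the coordinate vectors. Each coordinate of $v$ must then vanish at $\lfloor\sum_kr_k/n\rfloor$ or $\lceil\sum_kr_k/n\rceil$ distinct points.

The vectors $aQ$ of degree at most $N-1$ form a space of dimension at least $\rho N-f$. By (13), user $k$ imposes at most $w_k$ conditions on them. This proves (12). The same argument applies to $\Lambda^T$ and $U$. ∎

## APPENDIX C: PROOFS OF THEOREMS 1 AND 2

If $L<\ell$, then $s<0$ and (7) shows that $D$ is not injective. Lemma 1(a) gives part 1 of Theorem 1 and the converse in part 1 of Theorem 2.

### A. A Combined Inequality

Let $s\ge0$ and $\nu\ge1$. Add $n$ times (9) to $m-n$ times (10). The terms in $f$ cancel, leaving
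$$n\nu\le m\rho\kappa+\rho Lmn-\sum_k\big[mw_k(n-z_k)+(m+n)r_kz_k\big].$$
Put $e_k=n-r_k-z_k$, which is nonnegative by (8). Substituting $Lmn=s+\sum_kr_k(m+n-r_k)$ and $\rho=w_k+z_k$ gives
$$\kappa s+n(\nu-s)+\sum_k\beta_k\le m\rho\kappa,\qquad \beta_k=r_kz_kx_k+(m-r_k)w_ke_k. \tag{14}$$

To bound $\beta_k$, drop the index and set $r'=n-r$ and $y=w-r\rho/n$. Then
$$w=\frac{r\rho}n+y,\qquad z=\frac{r'\rho}n-y,\qquad x=\frac{r\kappa}n-y,\qquad e=\frac{r'\kappa}n+y.$$
Since $m\ge n$ and $we\ge0$,
$$\beta\ge rzx+r'we=\frac{rr'\rho\kappa}n+\kappa(r'-r)y+ny^2.$$
If $r\le r'$, use $y\ge-r\rho/n$, which follows from $w\ge0$. If $r>r'$, use $y\le r'\rho/n$, which follows from $z\ge0$. In both cases $\beta\ge\min\{r,r'\}^2\rho\kappa/n+ny^2$. Hence (14) yields
$$\kappa s+n(\nu-s)+n\sum_ky_k^2\le m\rho\kappa(1-\omega). \tag{15}$$

**For the positive statements, it suffices to exclude $\kappa>0$ when $\nu\ge1$.** If $\kappa=0$, then (15) gives $\nu=s$ and all $y_k=0$. So $D$ is injective and $z_k=n-r_k$, and Lemma 1(c) applies. The remaining case $\nu=0$ occurs only if $s=0$. Then $D$ is injective by (7), and Lemma 1(b) applies.

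### B. Proof of Theorem 1, Part 2

The hypothesis is $s\ge mn(1-\omega)_+$. Suppose $\nu\ge1$ and $\kappa>0$.

If $\omega<1$, then $\kappa s>m\rho\kappa(1-\omega)$ because $\rho<n$. If $\omega\ge1$, the right side of (15) is nonpositive, while the left side is at least $\kappa\nu>0$. Both cases contradict (15). ∎

### C. Proof of Theorem 2, Positive Statements

Let $m=n$, $r_k=r$ and $\delta=Kr-Nn$, so that
$$s=Kr^2-2n\delta. \tag{16}$$
If $K\le L$, then $H$ almost surely has full column rank and the updates are separable. Otherwise, the hypotheses give $s\ge0$, and either $N\ge2$ or $\delta\le0$.

If $r\ge n/2$, then $\omega=K(n-r)^2/n^2=K-\ell\ge K-L\ge1$. Theorem 1 covers $\omega\ge1$, so we may assume $r<n/2$ and $Kr^2<n^2$.

Suppose $\nu\ge1$ and $\kappa>0$. Subtracting $s$ from (9) and using $n-z_k=\kappa+w_k$ gives
$$\nu-s+\sum_kx_k^2\le\kappa\Big(\rho+2\delta-\sum_kw_k\Big). \tag{17}$$
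Adding (11) to both versions of (12), with $L=2N$, gives $\rho-\sum_kw_k\le2(-\delta)_+$. With (17), this implies
$$\sum_kx_k^2\le2\kappa\delta_+. \tag{18}$$

*Case $\delta\le0$.* By (18), all $x_k=0$, so $\sum_kw_k=Kr$. Then (17) gives
$$0\le\rho+Kr-2Nn<(1-N)n\le0,$$
a contradiction.

*Case $\delta>0$.* Now $N\ge2$, so $Kr>2n$. Put
$$u=\frac\kappa n\in(0,1),\qquad\xi=\frac1{Kr}\sum_kx_k\le1.$$
By Cauchy–Schwarz, (18) and (16),
$$Kr^2\xi^2\le\sum_kx_k^2\le2\kappa\delta=u(Kr^2-s).$$
Therefore $\xi^2\le u$. In (17), substitute $\sum_kw_k=Kr(1-\xi)$, the lower bound on $\sum_kx_k^2$ and the value of $2\kappa\delta$. Then use $Kr^2<n^2$ and $Kr>2n$:
$$\begin{aligned}
\nu-s+us&\le\kappa\rho+Kr^2(u-\xi^2)-\kappa Kr(1-\xi)\\
&\le n^2\big[u(1-u)+(u-\xi^2)-2u(1-\xi)\big]\\
&=-n^2(u-\xi)^2.
\end{aligned}$$
The left side is at least $u\nu>0$, a contradiction. ∎

### D. Proof of Theorem 2, One-Antenna Converse

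Let $N=1$, $K\ge3$ and $Kr>n$. If $n=1$, then $\ell=K>2$ and we are done. Let $n\ge2$. Rescaling columns of $H$ does not affect the injectivity of $D$, so a generic channel may be taken to have columns $(1,t_k)^T$ with distinct $t_k$.

The pairs $(U,c)$ with $c=(c_1,\dots,c_K)\ne0$ and $\sum_kU_kc_k=0$ form a vector bundle over the nonzero $c$, and hence an irreducible variety. It projects onto all $U$, because $Kr>n$. At a generic pair, the vectors $u_k=U_kc_k$ are generic subject to $\sum_ku_k=0$. Since $K\ge3$ and $n\ge2$, the vectors $u_1$ and $\bar u=\sum_kt_ku_k$ are then linearly independent.

Choose $v_k$ in the column space of $V_k$ in the same way, so that $\sum_kv_k=0$ and $v_1\ne0$. Let $\bar v=\sum_kt_kv_k$ and
$$\Delta_k=u_k\bar v^T-\bar uv_k^T\in T_k.$$
Then $\sum_k\Delta_k=0$, $\sum_kt_k\Delta_k=0$ and $\Delta_1\ne0$. So $D$ is generically not injective, and Lemma 1(a) applies. ∎

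## APPENDIX D: PROOF OF THEOREM 3

All matrices here are real. Put $d=Kmn$ and $\lambda=\log2d$. The orthogonal projector onto $T$ is
$$(\mathcal PX)_k=\Pi_kX_k(I-\Pi'_k)+X_k\Pi'_k,$$
and $\mathcal P^\perp=I-\mathcal P$. For a tuple $W$, define the norm
$$\|W\|_\square=\max\Big\{\Big\|\sum_kW_kW_k^T\Big\|,\ \Big\|\sum_kW_k^TW_k\Big\|\Big\}^{1/2}.$$
It satisfies $\|W\|_\square\le\|W\|_F\le\sqrt n\|W\|_\square$. A $K\times K$ matrix $S$ acts on tuples by $(SW)_k=\sum_lS_{kl}W_l$.

*Lemma 3:* Let $B$ be a $b\times K$ standard Gaussian matrix with $b\ge\lambda$. Put $S=B^TB/b-I$ and $\theta=34\sqrt{\mu\lambda/b}$. For fixed $W$,
$$\mathbb E\|\mathcal PSW\|_\square\le\theta\|W\|_\square,\qquad\mathbb E\max_k\|(SW)_k\|\le\theta\mu^{-1/2}\|W\|_\square.$$

*Proof:* Let $\tilde B$ be an independent copy of $B$. Then $\Gamma=(B+\tilde B)/\sqrt2$ and $\Gamma'=(B-\tilde B)/\sqrt2$ are independent standard Gaussian matrices, and $B^TB-\tilde B^T\tilde B=\Gamma^T\Gamma'+\Gamma'^T\Gamma$. By Jensen's inequality, every seminorm $F$ satisfies
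$$\mathbb EF(S)\le(2/b)\,\mathbb EF(\Gamma^T\Gamma'). \tag{19}$$

Condition on $\Gamma$. Let $\gamma_k$ be its columns and $\eta=\max_k\|\gamma_k\|^2$. Gaussian concentration gives $\mathbb E\sqrt\eta\le\sqrt b+\sqrt{2\log K}\le3\sqrt b$. The tuple $X=\Gamma^T\Gamma'W$ has members $X_k=\sum_{j,l}\Gamma'_{jl}\Gamma_{jk}W_l$.

We use [19, Thm. 4.1.1]: a standard Gaussian series with $d_1\times d_2$ coefficients $A_i$ has expected norm at most $\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\sum_iA_iA_i^T\|,\|\sum_iA_i^TA_i\|\}$. For $\operatorname{diag}(X_1,\dots,X_K)$ we have $v\le\eta\|W\|_\square^2$, so
$$\mathbb E\max_k\|X_k\|\le\sqrt{2\eta\lambda}\,\|W\|_\square.$$

The block row $[X_1\Pi'_1,\dots,X_K\Pi'_K]$ has coefficients $W_lR_j$, where $R_j=[\Gamma_{j1}\Pi'_1,\dots,\Gamma_{jK}\Pi'_K]$. Here
$$\Big\|\sum_jR_jR_j^T\Big\|=\Big\|\sum_k\|\gamma_k\|^2\Pi'_k\Big\|\le\eta\mu,\qquad
\Big\|\sum_jR_j^TR_j\Big\|=\Big\|\sum_k\gamma_k\gamma_k^T\otimes\Pi'_k\Big\|\le\eta\mu.$$
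Thus $v\le\eta\mu\|W\|_\square^2$ for this block row. The block row of the terms $\Pi_kX_k(I-\Pi'_k)$ has norm at most $\sqrt\mu\max_k\|X_k\|$. Adding these two estimates and their transposed versions gives
$$\mathbb E\|\mathcal PX\|_\square\le4\sqrt{2\eta\mu\lambda}\,\|W\|_\square.$$
Average over $\Gamma$, apply (19), and use $24\sqrt2<34$. ∎

Take $J=1+\lceil\log_{32}d^2\rceil$ disjoint batches of $b$ rows of $H$, where $b$ is the least integer with $\theta\le\varepsilon/32$. The hypothesis on $N$ permits this, and $\theta^J\le\theta/d^2$. Let $S_1,\dots,S_J$ be the corresponding matrices of Lemma 3.

For $W^0\in T$, set $W^i=-\mathcal PS_iW^{i-1}$. The tuple $\sum_{i=1}^J(I+S_i)W^{i-1}$ is orthogonal to $\ker\Phi_H$. Its component in $T$ is $W^0-W^J$, and its other component is $\sum_i\mathcal P^\perp S_iW^{i-1}$. Every $\Delta\in\ker\Phi_H$ therefore satisfies
$$|\langle W^0,\Delta\rangle|\le a(W^0)\|\mathcal P\Delta\|_F+a'(W^0)\|\mathcal P^\perp\Delta\|_*, \tag{20}$$
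where $a(W^0)=\|W^J\|_F$ and $a'(W^0)=\sum_i\max_k\|(S_iW^{i-1})_k\|$. The batches are independent, so Lemma 3 gives
$$\mathbb E\,a(W^0)\le\sqrt n\,\theta^J\|W^0\|_\square,\qquad\mathbb E\,a'(W^0)\le2\theta\mu^{-1/2}\|W^0\|_\square.$$

Apply this to an orthonormal basis $\{F_i\}$ of $T$, which has at most $d$ elements. Apply it also to the tuple $G^\sharp$ obtained by replacing every nonzero singular value of each $G_k$ by one. Note that $\|G^\sharp\|_\square=\sqrt\mu$ and $1\le\mu\le K$. Four uses of Markov's inequality show that, with probability at least $1-\varepsilon$,
$$\sum_ia(F_i)\le\frac18,\qquad\sum_ia'(F_i)\le\frac d4,\qquad a(G^\sharp)\le\frac1{8d},\qquad a'(G^\sharp)\le\frac14.$$

On this event, summing (20) over the basis gives
$$\|\mathcal P\Delta\|_F\le(2d/7)\|\mathcal P^\perp\Delta\|_*. \tag{21}$$
Then (20) for $G^\sharp$ gives $|\langle G^\sharp,\Delta\rangle|\le\frac12\|\mathcal P^\perp\Delta\|_*$. By the subgradient inequality for the nuclear norm,
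$$\|G+\Delta\|_*\ge\|G\|_*+\langle G^\sharp,\Delta\rangle+\|\mathcal P^\perp\Delta\|_*\ge\|G\|_*+\tfrac12\|\mathcal P^\perp\Delta\|_*.$$
A minimizer $G+\Delta$ of (4) thus has $\mathcal P^\perp\Delta=0$, and (21) gives $\Delta=0$. ∎

## REFERENCES

[1] H. Feng, R. Wang, E. Liu, W. Ni, D. Niyato, and A. Jamalipour, "Over-the-air federated learning with joint privacy-accuracy optimization," *IEEE Trans. Inf. Forensics Security*, 2025, doi: 10.1109/TIFS.2025.3620108.

[2] H. Liu, J. Yan, and Y.-J. A. Zhang, "Differentially private over-the-air federated learning over MIMO fading channels," arXiv:2306.10982.

[3] D. I. Dimitrov, M. Baader, M. N. Müller, and M. Vechev, "SPEAR: Exact gradient inversion of batches in federated learning," in *Proc. NeurIPS*, 2024.

[4] O. Shrikanth, S. Dambalkar, P. J. Pal, A. R. Basani, and A. K. Paul, "Stealing exact training data from other clients during federated learning," arXiv:2611.24689.

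[5] Y. C. Eldar, D. Needell, and Y. Plan, "Unicity conditions for low-rank matrix recovery," arXiv:1103.5479.

[6] T. Strohmer and K. Wei, "Painless breakups: Efficient demixing of low rank matrices," arXiv:1703.09848.

[7] P. Jung, F. Krahmer, and D. Stöger, "Blind demixing and deconvolution at near-optimal rate," arXiv:1704.04178.

[8] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," arXiv:1808.02423.

[9] A. T. Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335.

[10] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," arXiv:2210.13524.

[11] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," arXiv:1103.2696.

[12] C. Bocci, L. Chiantini, and G. Ottaviani, "Refined methods for the identifiability of tensors," *Ann. Mat. Pura Appl.*, vol. 193, 2014.

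[13] M. Yang, "On partial and generic uniqueness of block term tensor decompositions," arXiv:1301.0920.

[14] B. L. Ho and R. E. Kalman, "Effective construction of linear state-variable models from input/output functions," *Regelungstechnik*, vol. 14, 1966.

[15] A. Schofield, "General representations of quivers," *Proc. London Math. Soc.*, vol. 65, 1992.

[16] B. Russo and M. Teixidor i Bigas, "On a conjecture of Lange," *J. Algebraic Geom.*, vol. 8, 1999.

[17] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[18] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

[19] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[20] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, no. 3, 1975.

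[21] A. Grothendieck, "Sur la classification des fibrés holomorphes sur la sphère de Riemann," *Amer. J. Math.*, vol. 79, 1957.
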